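# One Low-Rank Approximation for Several Generalized Singular Value Decompositions

Claude

*Autonomous unpublished manuscript*

**Summary.** A truncated generalized singular value decomposition (GSVD) is optimal for one pair of inner products. We ask what rank $r$ a single matrix needs in order to come within a factor $1+\epsilon$ of the optimal rank-$k$ error for $N$ pairs at once, when the weights on one side have condition number at most $\kappa$. For two pairs we determine the worst-case rank exactly, for all $k$, $\kappa$ and $\epsilon$. It grows like $(2/\pi^2)\,k\log\kappa\,\log(1/\epsilon)$, and a matrix-free algorithm that averages weighted projectors attains it. A third pair changes the answer: the rank becomes a power of $1/\epsilon$ for every $\kappa>1$, and exponential in a power of $\kappa$. For $N\ge5$ and large $\kappa$, we show that $\log(r/k)$ is of order $\sqrt\kappa\,\log N\,\log(2/\epsilon)$.

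## 1 Introduction

The $(S,T)$-GSVD of Van Loan [1] gives the best low-rank approximations of a matrix $A$ when its range and domain carry the inner products $S$ and $T$. Saibaba, Hart and van Bloemen Waanders [2] developed randomized algorithms that compute it without factoring either weight. In their application, $A$ is the derivative of the solution of a PDE-constrained optimization problem with respect to parameters, and its truncated GSVD serves as a surrogate in sensitivity analysis.

The inner products are a modelling choice. Parameters and controls may be measured in $L^2$, in $H^1$, or in the Euclidean norm of their coefficients, and each choice gives a different truncation. This leads to the question studied here: *can one low-rank matrix replace the truncated GSVDs for several pairs of inner products?* The simplest case asks for a matrix that is nearly as good as both the truncated SVD and the truncated GSVD.

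If only $T$ varies, it suffices to project $S$-orthogonally onto the span of all the leading left singular vectors. When both weights vary, this fails, because a projector that is orthogonal for one weight can have a large norm for another.

**Previous work.** The inequalities in [2, Section 2.2] show that the truncated SVD is within a factor $\sqrt{\kappa_2(S)\kappa_2(T)}$ of optimal for the pair $(S,T)$. Ali and Nouy [3] bound the $H^1$ error of the $L^2$-SVD, and also meet the difficulty of bounding one projector in two norms. Bramble and Scott [4] study simultaneous approximation from given subspaces in a scale of spaces. Multi-criteria PCA [5] fits one subspace to several data matrices under a common inner product. To our knowledge, neither upper nor lower bounds of the kind proved here were known.

Our construction for two pairs uses parallel sums and operator means [6,7] and Zolotarev's rational functions [8,9]. It rests on the principle that rational functions turn low-rank updates into low-rank updates [10]. Zolotarev bounds have been applied to displacement equations in [11] and to updates of matrix square roots in [12]. Our upper bound for many pairs has the same form as the algebraic decay bounds of Kressner and Uschmajew [13] for operator equations, where each step of a linearly convergent iteration multiplies the rank. The lower bounds for many pairs were suggested by the tame–wild distinction for systems of subspaces [14], although the proofs do not use that theory.

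**Contributions.** First, in Section 3, we give algorithms that merge the range finders of several GSVDs into one approximation. They use only matrix-vector products (matvecs) and linear solves.

Second, in Section 4.2, we show that the algorithm for two pairs is exactly optimal in the worst case. With $\mu$ the Grötzsch ring function, the rank needed for a factor $C>1$ is
$$2k\left\lceil\frac{\mu(1/\kappa)}{2\mu(1/C)}\right\rceil .$$

Third, in Sections 4.3 and 4.4, we show that nothing comparable holds for three pairs. For five or more pairs we obtain upper and lower bounds that match up to a constant in the exponent.

## 2 Background and notation

### 2.1 GSVD and simultaneous approximation

All matrices are real, and all weights are symmetric positive definite. For $A\in\mathbb R^{m\times n}$ let
$$\|A\|_{T\to S}=\|S^{1/2}AT^{-1/2}\|_2 .$$
Given pairs $(S_i,T_i)$, $i=1,\dots,N$, let $\sigma^{(i)}_1\ge\sigma^{(i)}_2\ge\cdots$ be the singular values of $S_i^{1/2}AT_i^{-1/2}$, padded with zeros. The truncated $(S_i,T_i)$-GSVD has error $\sigma^{(i)}_{k+1}$, which is the least possible at rank $k$. We seek one matrix $\widehat A$ with
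$$\|A-\widehat A\|_{T_i\to S_i}\le C\,\sigma^{(i)}_{k+1},\qquad i=1,\dots,N. \tag{1}$$

Let $k\ge1$, $\kappa>1$ and $C=1+\epsilon>1$. Define $r_N(k,\kappa,C)$ as the least $r$ such that (1) has a solution of rank at most $r$ for all $m,n$, all $A$, all $T_i$, and all $S_i$ with $\kappa_2(S_i)\le\kappa$. Multiplying a weight by a positive scalar does not change the problem. Repeating a pair shows that $r_N$ is nondecreasing in $N$.

### 2.2 Projectors and parallel sums

Let $\mathcal W\subset\mathbb R^m$ be a subspace, $\Pi_{\mathcal W}$ its Euclidean orthogonal projector, and $B$ an orthonormal basis of $\mathcal W^\perp$. For a weight $H$, let $P_H$ be the $H$-orthogonal projector onto $\mathcal W$, and put $\bar H=(B^\top H^{-1}B)^{-1}$. Then $I-P_H=H^{-1}B\bar HB^\top$, so
$$B\bar HB^\top=H(I-P_H)=(I-P_H)^\top H(I-P_H)\preceq H. \tag{2}$$
The map $H\mapsto\bar H$ is homogeneous and preserves the order $\preceq$.

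For a function $\phi$ on $(0,\infty)$, define the symmetric matrix $\phi[S_1,S_2]=S_1\phi(S_1^{-1}S_2)$. The functions $1$, $x$ and $x/(x+t)$ give $S_1$, $S_2$ and the parallel sum $(S_1^{-1}+tS_2^{-1})^{-1}$. The next lemma is a standard property of operator means [6,7].

**Lemma 1.** *Let $\phi$ be a nonnegative combination of $1$, $x$ and functions $x/(x+t)$ with $t>0$. If the weights $S_i,S_i'$ satisfy $Y^\top S_iY\preceq S_i'$ for $i=1,2$, then $Y^\top\phi[S_1,S_2]Y\preceq\phi[S_1',S_2']$.*

*Proof.* The inequalities $Y^\top SY\preceq S'$ and $YS'^{-1}Y^\top\preceq S^{-1}$ both say that $\|S^{1/2}YS'^{-1/2}\|_2\le1$. The second form is preserved by parallel sums, and the first by sums. ∎

### 2.3 Zolotarev's function

Let $\mathsf K$ be the complete elliptic integral of the first kind. For $0<\ell<1$ put $\ell'=\sqrt{1-\ell^2}$ and $\mu(\ell)=\frac\pi2\mathsf K(\ell')/\mathsf K(\ell)$. The function $\mu$ decreases from $\infty$ to $0$ and satisfies [15, Chapter 5]
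$$\log\frac1\ell<\mu(\ell)<\log\frac4\ell,\qquad \mu(\ell)\,\mu\!\left(\frac{1-\ell}{1+\ell}\right)=\frac{\pi^2}2,\qquad \mu\!\left(\frac{2\sqrt\ell}{1+\ell}\right)=\frac{\mu(\ell)}2 . \tag{3}$$
For an integer $d\ge1$, define $\Gamma_d=\Gamma_d(\kappa)>1$ by
$$\mu(1/\Gamma_d)=\frac{\mu(1/\kappa)}{2d}.$$

We use the following classical result of Zolotarev; see [8] and [9, Section 2]. Put $\ell=1/\kappa$ and $c_j=(\mathrm{sn}/\mathrm{cn})^2\big(j\mathsf K(\ell')/(2d),\ell'\big)$, so that $0<c_1<\dots<c_{2d-1}$. For a suitable $c_0>0$, the function
$$f(y)=c_0\,y\,\frac{\prod_{j=1}^{d-1}(y^2+c_{2j})}{\prod_{j=1}^{d}(y^2+c_{2j-1})}$$
maps $[1,\kappa]$ into $[1/\Gamma_d,1]$. Moreover, there are points $1=y_0<y_1<\dots<y_{2d}=\kappa$ with
$$f(y_{2j})=1/\Gamma_d\quad(0\le j\le d),\qquad f(y_{2j-1})=1\quad(1\le j\le d). \tag{4}$$

Set $g(x)=\sqrt x\,f(\sqrt x)$ and $h(x)=x/g(x)$. With $t_j=c_{2j-1}$ and $s_j=c_{2j}$, partial fractions give
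$$g(x)=\sum_{j=1}^d\frac{\alpha_jx}{x+t_j},\qquad h(x)=\beta_0+\beta_\infty x+\sum_{j=1}^{d-1}\frac{\beta_jx}{x+s_j}. \tag{5}$$
All coefficients are positive because the zeros and poles interlace. Lemma 1 therefore applies to both $g$ and $h$.

## 3 Algorithms

### 3.1 Outline of the basic algorithm

The method has two stages.

- **Stage 1:** For each $i$, compute $Q_i$ with $S_i$-orthonormal columns such that $A\approx Q_iQ_i^\top S_iA$. One may use the leading left generalized singular vectors, or the randomized subspace iteration of [2]. Let $\mathcal W$ be the span of all these columns, and $w=\dim\mathcal W$.
- **Stage 2:** Construct $Z$ with $Z\mathcal W=\{0\}$ and $I-Z$ of low rank, and return $\widehat A=(I-Z)A$.

Call $Z$ a *$C$-annihilator* of $\mathcal W$ if $Z\mathcal W=\{0\}$ and $\|Z\|_{S_i\to S_i}\le C$ for all $i$. Since $A-\widehat A=Z(I-Q_iQ_i^\top S_i)A$, such a matrix gives
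$$\|A-\widehat A\|_{T_i\to S_i}\le C\,\|A-Q_iQ_i^\top S_iA\|_{T_i\to S_i},\qquad i=1,\dots,N. \tag{6}$$
The same holds with any unitarily invariant norm in place of the spectral norm. Thus error bounds for Stage 1, including the probabilistic bounds of [2], carry over with the factor $C$.

The basic choice is $Z=I-P_H$ for a single compromise weight $H$. For two pairs, this is the case $d=1$ of the next algorithm.

### 3.2 Improved accuracy via averaging of projectors

Suppose that
$$S_1\preceq S_2\preceq\kappa^2S_1. \tag{7}$$
If $\kappa_2(S_1),\kappa_2(S_2)\le\kappa$, this holds after rescaling $S_2$. Define
$$H_j=(S_1^{-1}+t_jS_2^{-1})^{-1}=S_1(S_2+t_jS_1)^{-1}S_2,\qquad G=\sum_{j=1}^d\alpha_jH_j=g[S_1,S_2].$$
We take $I-Z$ to be a matrix-weighted average of $d$ projectors onto $\mathcal W$:
$$I-Z=G^{-1}\sum_{j=1}^d\alpha_jH_jP_{H_j}. \tag{8}$$
The matrix $G$ approximates the geometric mean of $S_1$ and $S_2$, which exchanges each norm with the dual of the other. Since $1/g(x)=h(x)/x$, equation (5) gives
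$$G^{-1}=\beta_\infty S_1^{-1}+\beta_0S_2^{-1}+\sum_{j=1}^{d-1}\beta_j(S_2+s_jS_1)^{-1}. \tag{9}$$

> **Algorithm 1** (two pairs). *Input:* $A$, weights satisfying (7), a basis of $\mathcal W$, and $d\ge1$.
> 1. For $j=1,\dots,d$, compute an $H_j$-orthonormal basis $W_j$ of $\mathcal W$ by weighted QR.
> 2. Form $K=[\sqrt{\alpha_1}H_1W_1,\ \dots,\ \sqrt{\alpha_d}H_dW_d]$.
> 3. Compute $G^{-1}K$ using (9).
> 4. Return $\widehat A=(G^{-1}K)(A^\top K)^\top$.

This implements (8), because $H_jP_{H_j}=H_jW_jW_j^\top H_j$.

### 3.3 Three or more pairs

Scale the weights so that $I\preceq S_i\preceq\kappa I$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

> **Algorithm 2** (any number of pairs). *Input:* $A$, the weights $S_i$, a basis of $\mathcal W$, and $L\ge1$.
> 1. Set $\mathcal K_{-1}=\{0\}$, $\mathcal K_0=\mathcal W$, and $\mathcal K_{j+1}=\mathcal K_j+\sum_iS_i\mathcal K_j$ for $0\le j<L-1$.
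> 2. For $0\le j<L$, let $E_j$ be the Euclidean projector onto $\mathcal K_j\cap\mathcal K_{j-1}^\perp$.
> 3. With $C_j=(1+\rho^{2j})/(1-\rho^{2j})$, return $\widehat A=E_0A+\sum_{j=1}^{L-1}(1-C_L/C_j)E_jA$.

### 3.4 Computational cost and alternative formulations

After Stage 1, Algorithm 1 uses $dw$ matvecs with $A^\top$ and $d(d+2)w$ solves with nonnegative combinations of $S_1$ and $S_2$. It also uses $O(dw)$ matvecs with the $S_i$. Algorithm 2 uses $\dim\mathcal K_{L-1}$ matvecs with $A^\top$ and no solves. Neither algorithm factors a weight, and neither involves the $T_i$.

Since $\|X\|_{T\to S}=\|X^\top\|_{S^{-1}\to T^{-1}}$, both algorithms can be applied to $A^\top$ with the weights $T_i^{-1}$. Every result below therefore also holds with the conditioning hypothesis placed on the $T_i$.

## 4 Analysis

We first show that nothing is lost by restricting attention to annihilators. We then treat two pairs, and finally three or more.

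### 4.1 Reduction to annihilators

**Lemma 2.** *The number $r_N(k,\kappa,C)$ is the least $r$ with the following property. For all weights with $\kappa_2(S_i)\le\kappa$, every subspace $\mathcal W$ of dimension at most $Nk$ has a $C$-annihilator $Z$ with $\operatorname{rank}(I-Z)\le r$.*

*Proof.* If $r$ has this property, let $Q_i$ contain the leading $k$ left generalized singular vectors for the $i$th pair. Then (6) gives (1).

Conversely, write $\mathcal W$ as an orthogonal sum of subspaces $\mathcal W_1,\dots,\mathcal W_N$ of dimension at most $k$. Let $P_i$ be the $S_i$-orthogonal projector onto $\mathcal W_i$. For $0<\delta<1$, take $A=I$ and define $T_i$ by
$$\|x\|_{T_i}^2=\|(I-P_i)x\|_{S_i}^2+\delta^2\|P_ix\|_{S_i}^2 .$$
At most $k$ generalized singular values equal $1/\delta$, and the rest equal $1$. Hence $\sigma^{(i)}_{k+1}\le1$.

Let $\widehat A$ solve (1) with rank at most $r_N$, and put $Z_\delta=I-\widehat A$. Then $\|Z_\delta\|_{S_i\to S_i}\le C$, and $\|Z_\delta x\|_{S_i}\le C\delta\|x\|_{S_i}$ for $x\in\mathcal W_i$. Any limit point of $Z_\delta$ as $\delta\to0$ is the required annihilator. ∎

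Since $I-Z$ is the identity on $\mathcal W$, the lemma gives $r_N\ge Nk$.

Extremely ill-conditioned $T_i$ are not essential to the lower bounds. In the proof, $\kappa_2(T_i)\le\kappa/\delta^2$, and $\|Z_\delta\Pi_{\mathcal W_j}\|_{S_i\to S_i}\le C\kappa\delta$ for all $i,j$. So $Z_\delta(I-\Pi_{\mathcal W})$ is a $C(1+N\kappa\delta)$-annihilator. Taking $\delta=\epsilon/(N\kappa)$ shows that rank $r_N(k,\kappa,C^2)-Nk$ is necessary even when $\kappa_2(T_i)\le N^2\kappa^3/\epsilon^2$.

### 4.2 Two pairs

**Theorem 1 (Error of Algorithm 1).** *Assume (7). The matrix $Z$ in (8) is a $\Gamma_d(\kappa)$-annihilator of $\mathcal W$, and $\operatorname{rank}(I-Z)\le dw$. Hence Algorithm 1 satisfies (6) with $C=\Gamma_d(\kappa)$.*

*Proof.* Each of the $d$ terms in (8) has rank $w$, which gives the rank bound. If $\mathcal W=\mathbb R^m$ then $Z=0$, so assume otherwise.

**Step 1. A formula for $Z$.** By definition,
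$$\bar H_j=(B^\top S_1^{-1}B+t_jB^\top S_2^{-1}B)^{-1}=(\bar S_1^{-1}+t_j\bar S_2^{-1})^{-1}.$$
Put $G_0=\sum_j\alpha_j\bar H_j=g[\bar S_1,\bar S_2]$. By (2) and (8),
$$Z=G^{-1}\sum_j\alpha_jH_j(I-P_{H_j})=G^{-1}BG_0B^\top .$$
In particular, $Z\mathcal W=\{0\}$.

**Step 2. Exchanging the two weights.** The eigenvalues of $M=S_1^{-1}S_2$ lie in $[1,\kappa^2]$, where $x/\Gamma_d^2\le g(x)^2\le x$. We have $GS_1^{-1}G=S_1g(M)^2$ and $GS_2^{-1}G=S_1g(M)^2M^{-1}$. Therefore, whenever $\{i,i'\}=\{1,2\}$,
$$\Gamma_d^{-2}S_{i'}\preceq GS_i^{-1}G\preceq S_{i'} .$$
The pair $\bar S_1,\bar S_2$ also satisfies (7), so the same inequalities hold for it, with $G_0$ in place of $G$. We retain
$$G^{-1}S_iG^{-1}\preceq\Gamma_d^2S_{i'}^{-1},\qquad G_0\bar S_{i'}^{-1}G_0\preceq\bar S_i .$$

**Step 3. The norm bound.** Using Steps 1 and 2 and then (2),
$$Z^\top S_iZ\preceq\Gamma_d^2\,BG_0(B^\top S_{i'}^{-1}B)G_0B^\top=\Gamma_d^2\,BG_0\bar S_{i'}^{-1}G_0B^\top\preceq\Gamma_d^2\,B\bar S_iB^\top\preceq\Gamma_d^2S_i .\qquad∎$$

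The next theorem shows that, in the worst case, no matrix of rank below $2k(d+1)$ improves on the factor $\Gamma_d$ attained at rank $2kd$.

**Theorem 2 (Exact rank for two pairs).** *For all $k\ge1$, $\kappa>1$ and $C=1+\epsilon>1$,*
$$r_2(k,\kappa,C)=2k\min\{d\ge1:\Gamma_d(\kappa)\le C\}=2k\left\lceil\frac{\mu(1/\kappa)}{2\mu(1/C)}\right\rceil .$$
*In particular,*
$$\frac{2k}{\pi^2}\log\kappa\,\log\Big(1+\frac2\epsilon\Big)\le r_2(k,\kappa,1+\epsilon)\le2k\left\lceil\frac1{\pi^2}\log(4\kappa)\log\Big(4+\frac8\epsilon\Big)\right\rceil . \tag{10}$$

*Proof.* The second equality is the definition of $\Gamma_d$. By (3), the number inside its ceiling equals $\pi^{-2}\mu(1/\kappa)\,\mu(\epsilon/(2+\epsilon))$, which gives (10).

Theorem 1 and Lemma 2 give the upper bound on $r_2$. Since $r_2\ge2k$, it remains to show that $C<\Gamma_d$ implies $r_2\ge2k(d+1)$.

**Step 1. The extremal example.** Let $D_0=\operatorname{diag}(y_0,y_2,\dots,y_{2d})$, with the points from (4). Choose $v\in\mathbb R^{d+1}$ so that
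$$\sum_{j=0}^d\frac{v_j^2\,y_{2j}}{y_{2j}^2-x}=\frac{\prod_{j=1}^d(y_{2j-1}^2-x)}{\prod_{j=0}^d(y_{2j}^2-x)} . \tag{11}$$
This is possible because interlacing makes all partial fraction coefficients of the right side positive. Set
$$D=I_{2k}\otimes D_0,\qquad S_1=D^{-1},\qquad S_2=D,\qquad\mathcal W=\mathbb R^{2k}\otimes v .$$
Then $m=2k(d+1)$, $\dim\mathcal W=2k$, and $\kappa_2(S_i)=\kappa$.

**Step 2. The compressed pencil.** Consider one of the $2k$ diagonal blocks, and let $x=y_{2j-1}^2$. By (11), the nonzero vector $u=(D_0-xD_0^{-1})^{-1}v$ is orthogonal to $v$. Thus $u=B\bar u$ for some $\bar u$, and
$$(\bar S_1^{-1}-x\bar S_2^{-1})\bar u=B^\top(D_0-xD_0^{-1})u=B^\top v=0 .$$
So $x$ is an eigenvalue of $\bar S_1^{-1}\bar S_2$. Each block of this matrix has order $d$, so its eigenvalues are exactly $y_1^2,y_3^2,\dots,y_{2d-1}^2$. At these points $g(x)=h(x)=\sqrt x$. By (4),
$$g[S_1,S_2]=f(D)=\Gamma_d^{-1}I,\qquad h[S_1,S_2]=f(D)^{-1}=\Gamma_dI,\qquad h[\bar S_1,\bar S_2]=g[\bar S_1,\bar S_2]=G_0 .$$

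**Step 3. Every annihilator is a strict contraction.** Let $Z$ be a $C$-annihilator, and write $Z=YB^\top$ with $Y=ZB$. Since $Z=Z(I-P_{S_i})$, equation (2) gives $Z^\top S_iZ\preceq C^2B\bar S_iB^\top$. Equivalently, $Y^\top S_iY\preceq C^2\bar S_i$.

Lemma 1 with $\phi=h$ now gives $\Gamma_dY^\top Y\preceq C^2G_0$. Applying (2) to each $H_j$,
$$\Gamma_dZ^\top Z\preceq C^2BG_0B^\top\preceq C^2G=C^2\Gamma_d^{-1}I .$$
Hence $\|Z\|_2\le C/\Gamma_d<1$. So $I-Z$ is invertible and has rank $2k(d+1)$. Lemma 2 completes the proof. ∎

Theorem 1 needs only (7). For the pairs $(I,I)$ and $(S,T)$ we may therefore take $\kappa^2=\min\{\kappa_2(S),\kappa_2(T)\}$, transposing if necessary. One matrix, of the rank on the right of (10), is then within $1+\epsilon$ of both the truncated SVD and the truncated GSVD.

### 4.3 An upper bound for any number of pairs

**Theorem 3 (Error of Algorithm 2).** *Algorithm 2 returns $(I-Z)A$, where $Z$ is a $C_L$-annihilator with $\operatorname{rank}(I-Z)\le w(1+N+\dots+N^{L-1})$. Consequently, for $N\ge2$,*
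$$r_N(k,\kappa,1+\epsilon)\le2kN^{L},\qquad L=\left\lceil\tfrac14\sqrt\kappa\,\log(1+2/\epsilon)\right\rceil .$$

*Proof.* Put $E_L=I-\sum_{j<L}E_j$, $\Theta=\sum_{j=0}^L\rho^{2j}E_j$ and $J=\sum_{j=0}^L(-1)^jE_j$. The algorithm uses
$$Z=C_L(I-\Theta)(I+\Theta)^{-1}.$$
This matrix vanishes on $\mathcal W$ and is the identity on $\mathcal K_{L-1}^\perp$. Counting words in the $S_i$ bounds $\dim\mathcal K_{L-1}$, and hence the rank.

Each $S=S_i$ is block tridiagonal with respect to $E_0,\dots,E_L$. With $\gamma=(\rho+\rho^{-1})/2=(\kappa+1)/(\kappa-1)$, it follows that
$$\Theta^{-1/2}(S\Theta+\Theta S)\Theta^{-1/2}=(\gamma+1)S-(\gamma-1)JSJ\succeq\big(\gamma+1-(\gamma-1)\kappa\big)I=0 .$$
Therefore $(I-\Theta)S(I-\Theta)\preceq(I+\Theta)S(I+\Theta)$, which says that $\|Z\|_{S\to S}\le C_L$.

Finally, $C_L\le1+\epsilon$ when $\rho^{2L}\le\epsilon/(2+\epsilon)$. This holds for the stated $L$, since $\log(1/\rho)\ge2/\sqrt\kappa$. Apply Lemma 2 with $w\le Nk$. ∎

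### 4.4 Lower bounds for three or more pairs

The examples are built on trees. An annihilator vanishes at the root, and the weights limit how quickly it can approach the identity along each branch.

Fix a $C$-annihilator $Z$ of $\mathcal W$. Let $\mathcal S$ be the set of all weights $S$ with $Z^\top SZ\preceq C^2S$. This set is closed under positive combinations, positive definite limits and, by Lemma 1, parallel sums.

If $D,D^{-1}\in\mathcal S$, then $I\in\mathcal S$. Indeed, $\|Z\|_2^2$ is the spectral radius of $Z^\top Z$, so
$$\|Z\|_2^2\le\|Z^\top\|_{D\to D}\|Z\|_{D\to D}=\|Z\|_{D^{-1}\to D^{-1}}\|Z\|_{D\to D}\le C^2 .$$
When $I\in\mathcal S$, we put $\Psi=I-Z/C$ and define the seminorm $p(x)=(x^\top\Psi x)^{1/2}$.

**Lemma 3.** *Suppose $I\in\mathcal S$.*

1. *If $S\in\mathcal S$, $Sx=\lambda x$, $Sy=\lambda'y$, and $\lambda'/\lambda\ge\tau^2$ with $\tau>1$, then $|y^\top\Psi x|\le\frac2{\tau-1}\,p(x)p(y)$.*
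2. *If $\Pi$ is an orthogonal projector, $0<\eta<1$, and $I\pm\eta(2\Pi-I)\in\mathcal S$, then $p(\Pi x)\le p(x)/\eta$ for all $x$.*
3. *For all $x$, $\|\Pi_{\mathcal W}x\|_2\le\sqrt2\,p(x)$.*

*Proof.* For $S\in\mathcal S$, the matrix $S\Psi+\Psi^\top S$ is positive semidefinite. For eigenvectors $x,y$ of $S$ with eigenvalues $\lambda,\lambda'$, the Cauchy–Schwarz inequality gives
$$|\lambda\,x^\top\Psi y+\lambda'\,y^\top\Psi x|\le2\sqrt{\lambda\lambda'}\,p(x)p(y). \tag{12}$$

For part 1, divide (12) by $\lambda$ and combine it with (12) for $S=I$. With $t^2=\lambda'/\lambda$, this gives $(t^2-1)|y^\top\Psi x|\le2(t+1)p(x)p(y)$.

For part 2, let $y=\Pi x$ and $z=x-y$. Averaging (12) over the two weights gives $|y^\top\Psi z+z^\top\Psi y|\le2\sqrt{1-\eta^2}\,p(y)p(z)$. Hence
$$p(x)^2\ge p(y)^2+p(z)^2-2\sqrt{1-\eta^2}\,p(y)p(z)\ge\eta^2p(y)^2 .$$

For part 3, note that $x^\top Zx/C\le\|x\|_2\|(I-\Pi_{\mathcal W})x\|_2\le\|x\|_2^2-\frac12\|\Pi_{\mathcal W}x\|_2^2$. ∎

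**The doubled tree.** Take a complete binary tree of depth $L\ge1$. A *family* $F$ consists of an internal vertex, called its head, and the two children of that vertex. Its sign is $s_F=(-1)^{\text{depth of the head}}$. Two distinct families that share a vertex have opposite signs.

Give each vertex $v$ two orthonormal basis vectors $e_v^+,e_v^-$. Working down from the root, colour the basis vectors with $0,\dots,5$ so that the six vectors in each family have distinct colours. Let $\Pi_j$ be the coordinate projector onto colour $j$. Define
$$u_v^s=e_v^++s\,e_v^-\quad(s=\pm1),\qquad z_F=\sum_{v\in F}u_v^{s_F},\qquad\mathcal V=\operatorname{span}\{z_F\}.$$
For $v\in F$, the vector $u_v^{s_F}$ is orthogonal to $z_{F'}$ for every $F'\ne F$. Thus the $z_F$ are mutually orthogonal, and
$$\Pi_{\mathcal V}u_v^{s_F}=\tfrac13z_F\qquad(v\in F). \tag{13}$$

We use $k$ disjoint copies of this structure. The subspace $\mathcal W$ is spanned by the basis vectors at the roots, so $\dim\mathcal W=2k$.

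**Theorem 4 (Three pairs, any condition number).** *For every $\kappa>1$ there is $c=c(\kappa)>0$ such that, for all $N\ge3$, $k\ge1$ and $\epsilon>0$,*
$$r_N(k,\kappa,1+\epsilon)\ge k\,(8\epsilon)^{-c}.$$

*Proof.* It suffices to treat $N=3$. Fix six distinct numbers $\lambda_j\in[1,\sqrt\kappa]$. On the doubled tree, set
$$D=\sum_j\lambda_j\Pi_j,\qquad R=2\Pi_{\mathcal V}-I,\qquad S_1=D,\qquad S_{2,3}=D^{-1}\pm\zeta R .$$
For a small $\zeta\in(0,1)$ depending only on $\kappa$, these are weights with condition number at most $\kappa$. Let $Z$ be a $(1+\epsilon)$-annihilator of $\mathcal W$.

**Step 1. Weights near the identity.** Since $D$ and $D^{-1}=(S_2+S_3)/2$ belong to $\mathcal S$, so do $I$ and all matrices $(D+tD^{-1})^{-1}$ with $t>0$. The coefficients of the latter with respect to the $\Pi_j$ form the vectors $\omega(t)=(\lambda_j/(\lambda_j^2+t))_j\in\mathbb R^6$. They satisfy
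$$\frac1\pi\int_0^\infty\omega(t)\,t^{-1/2}\,dt=(1,\dots,1).$$
The six coordinate functions of $\omega$ are linearly independent. Hence a nonzero linear functional that is nonnegative on every $\omega(t)$ is strictly positive at $(1,\dots,1)$. This point therefore lies in the interior of the closed convex cone generated by the $\omega(t)$.

Consequently there is $\eta_0\in(0,1)$, depending only on the $\lambda_j$, such that $I+\sum_j\delta_j\Pi_j\in\mathcal S$ whenever all $|\delta_j|\le\eta_0$. With $\eta=\eta_0\zeta$, we also have
$$I\pm\eta R=(I-\eta_0D^{-1})+\eta_0S_{2,3}\in\mathcal S .$$
By Lemma 3(2), $p(\Pi x)\le p(x)/\eta$ for each $\Pi\in\{\Pi_{\mathcal V},\Pi_0,\dots,\Pi_5\}$.

**Step 2. Propagation from the root.** Write the space as $\mathbb R^{m_0}\otimes\mathbb R^k$, where $m_0=2(2^{L+1}-1)$. For $u\in\mathbb R^{m_0}$, let $\nu(u)\in[0,\infty]$ be the least constant such that
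$$\|(u^\top\otimes I_k)x\|_2\le\nu(u)\,p(x)\quad\text{for all }x .$$
The function $\nu$ is subadditive and absolutely homogeneous. Step 1 gives $\nu(\Pi u)\le\nu(u)/\eta$ for the same projectors, and Lemma 3(3) gives $\nu(e^\pm_{\rm root})\le\sqrt2$.

Let $F$ have head $v$. By (13), its basis vector of colour $j$ is $e=\pm3\,\Pi_j\Pi_{\mathcal V}u_v^{s_F}$. So $\nu(e)\le6\eta^{-2}\max_\pm\nu(e_v^\pm)$. By induction, every basis vector satisfies $\nu(e)\le\sqrt2\,(6/\eta^2)^L$. Summing squares over fewer than $2^{L+2}$ basis vectors gives
$$\|x\|_2^2\le8\Lambda^Lp(x)^2,\qquad\Lambda=72/\eta^4 .$$

**Step 3. The rank.** A unit vector with $Zx=x$ has $p(x)^2=1-1/C\le\epsilon$. So if $8\epsilon\Lambda^L<1$, then $I-Z$ is invertible, and Lemma 2 gives $r_3\ge km_0\ge k2^{L+1}$.

Let $L$ be the largest integer with $8\epsilon\Lambda^L<1$, and put $c=\log2/\log\Lambda$. Then $2^{L+1}\ge(8\epsilon)^{-c}$, which proves the claim if $L\ge1$. If $L\le0$, the claim follows from $r_3\ge3k$. ∎

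We next quantify the dependence on $\kappa$.

**Theorem 5 (Large condition numbers).** *Put $(\tau,b)=(\kappa^{1/10},2)$ if $N\in\{3,4\}$, and $(\tau,b)=(\kappa^{1/2},N-3)$ if $N\ge5$. If $\tau\ge145$, then for every $C>1$,*
$$r_N(k,\kappa,C)\ge\frac{C-1}{C(C+1)}\,k\,b^{L},\qquad L=\left\lfloor\frac{\tau-1}{144}\log\frac{C^2}{C^2-1}\right\rfloor .$$

*Proof.* We may assume that $L\ge1$ and $N\neq4$.

**Step 1. The weights.** For $N=3$, use the doubled tree with
$$D=\sum_{j=0}^5\tau^{2j}\Pi_j,\qquad S_1=D,\qquad S_2=D^{-1},\qquad S_3=\Pi_{\mathcal V}+\tau^2(I-\Pi_{\mathcal V}).$$
Call each family a *cell*. For distinct vertices $v,v'$ in a cell $F$, put $x=z_F$ and $y=u_v^{s_F}-u_{v'}^{s_F}$. Then $x\in\mathcal V$, and $y\in\mathcal V^\perp$ by (13).

For $N\ge5$, use $k$ copies of the complete $b$-ary tree of depth $L$, with one basis vector $e_v$ per vertex. Let $\mathcal W$ be spanned by the roots. Let $D$ be diagonal, with entries $1$ at even depths and $\tau^2$ at odd depths.

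The maximum degree is at most $N-2$, so the edges split into $N-2$ matchings. Let $\mathcal V_j$ be spanned by the vectors $e_v+e_{v'}$ over the edges of the $j$th matching. Set
$$S_1=D,\qquad S_2=D^{-1},\qquad S_{2+j}=\Pi_{\mathcal V_j}+\tau^2(I-\Pi_{\mathcal V_j}).$$
Here a cell is an edge $\{v,v'\}$, and we put $x=e_v+e_{v'}$ and $y=e_v-e_{v'}$.

In both cases the weights have condition number at most $\kappa$. The vectors $x$ and $y$ are supported in the cell, have entries in $\{0,\pm1\}$, and are eigenvectors of one weight with eigenvalues $1$ and $\tau^2$.

**Step 2. Slow decay along the tree.** Let $Z$ be a $C$-annihilator of $\mathcal W$. Since $D,D^{-1}\in\mathcal S$, we have $I\in\mathcal S$. Put $\eta=2/(\tau-1)$. Let $\varphi(v)$ be the sum of $p(e)^2$ over the basis vectors at $v$. For a given cell, let $\Sigma$ be the sum of $p(e)$ over all its basis vectors.

Lemma 3(1), applied with $D$ or $D^{-1}$, gives $|e^\top\Psi e'|\le\eta\,p(e)p(e')$ for distinct basis vectors in the cell. The same lemma gives $|y^\top\Psi x|\le\eta\,p(x)p(y)\le\eta\Sigma^2$.

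Now expand $y^\top\Psi x$ in the basis. The diagonal terms sum to $\varphi(v)-\varphi(v')$, and the other terms total at most $\eta\Sigma^2$ in absolute value. A cell has at most three vertices and six basis vectors, so
$$|\varphi(v)-\varphi(v')|\le2\eta\Sigma^2\le36\eta\max_{\text{cell}}\varphi .$$
Thus $\min\varphi\ge\vartheta\max\varphi$ on every cell, where $\vartheta=1-36\eta\ge1/2$.

Since $\log(1/\vartheta)\le72\eta=144/(\tau-1)$, the choice of $L$ gives $\vartheta^L\ge1-C^{-2}$. At the roots, $p(e)=1$. Therefore the average of $p(e)^2$ over the set $\mathcal J$ of basis vectors at the leaves is at least $1-C^{-2}$.

**Step 3. A trace bound.** Let $r=\operatorname{rank}(I-Z)$, and note that $I-Z=(1-C)I+C\Psi$. The principal submatrix of $I-Z$ indexed by $\mathcal J$ has rank at most $r$ and norm at most $1+C$. Comparing with its trace,
$$(1+C)\,r\ge\big(1-C+C(1-C^{-2})\big)|\mathcal J|=(1-1/C)|\mathcal J| .$$
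Since $|\mathcal J|\ge kb^L$, Lemma 2 completes the proof. ∎

**Corollary 1.** *There are absolute constants $c_*,C_*,\kappa_0>0$ such that, for all $N\ge3$, $k\ge1$, $\kappa\ge\kappa_0$ and $0<\epsilon\le1$,*
$$c_*\,\kappa^{a}\log N\,\log\frac2\epsilon\ \le\ \log\frac{r_N(k,\kappa,1+\epsilon)}k\ \le\ C_*\sqrt\kappa\,\log N\,\log\frac2\epsilon ,$$
*where $a=1/2$ for $N\ge5$ and $a=1/10$ for $N\in\{3,4\}$.*

*Proof.* The upper bound is Theorem 3. In Theorem 5, $\log b$ is comparable to $\log N$, and $\log(C^2/(C^2-1))$ is comparable to $\log(2/\epsilon)$. The prefactor is at least $\epsilon/6$. The prefactor and the rounding in $L$ are both absorbed once $\tau$ exceeds an absolute constant. ∎

## 5 Numerical Illustration

By (3), $\Gamma_1=\frac12(\kappa^{1/2}+\kappa^{-1/2})$ and $\Gamma_{2d}=\frac12(\Gamma_d^{1/2}+\Gamma_d^{-1/2})$. Table 1 evaluates this recursion. Its entries are rounded values of the exact worst-case factors, not results of experiments.

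| | rank $2k$ | rank $4k$ | rank $8k$ | rank $16k$ |
|---|---|---|---|---|
| $\kappa=10^2$ | 5.05 | 1.346 | 1.011 | 1.000015 |
| $\kappa=10^4$ | 50.0 | 3.606 | 1.213 | 1.0047 |
| $\kappa=10^8$ | 5000 | 35.36 | 3.057 | 1.160 |

*Table 1. The best possible factor $C$ in (1) for two pairs.*

The first column is the most that any matrix of rank $2k$ can guarantee. Each doubling of the rank roughly takes the square root of the factor while it is large, and then converges quadratically to $1$.

For the $L^2$ and $H^1$ inner products on a quasi-uniform finite element mesh of width $\Delta$, condition (7) holds with $\kappa=O(1/\Delta)$. One surrogate of rank $O(k\log(1/\Delta)\log(2/\epsilon))$ then serves both choices, whatever the inner products on the other side.

## 6 Conclusions and Future Directions

Two truncated GSVDs can be merged at a cost in rank that is logarithmic in both the condition number and the inverse accuracy. The worst-case trade-off is given exactly by Zolotarev's function, and Algorithm 1 attains it without factoring a weight. With three pairs, the worst-case excess error decays only algebraically in the rank, however well conditioned the weights are.

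Several questions remain. For $N=3$ and $N=4$ we have not determined the power of $\kappa$ in Corollary 1; it lies between $1/10$ and $1/2$. The constants in Theorem 5 are crude. The lower bounds concern induced norms, and the optimal ranks for weighted Frobenius norms may be smaller. Finally, the analysis assumes exact arithmetic, so the effect of inexact solves in (9) remains to be studied.
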